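\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{\noindent\textit{Proof.}\ }{\hfill$\blacksquare$\vspace{2ex}}

\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BU}{\mathbb{U}}
\newcommand{\BX}{\mathbb{X}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CT}{\mathcal{T}}
\DeclareMathOperator{\Pb}{\mathbf{P}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\If}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}

\title{Closed-Loop Violation Bounds for Scenario-Based Model Predictive Control:
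From Resolvability to Multi-Step Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scenario-Based Model Predictive Control (SCMPC) keeps the time-average of state constraint
violations below $\rho/(K+1)$, where $K$ is the number of scenarios and $\rho$ is the support rank.
This theorem of Schildbach, Fagiano, Frei and Morari assumes that every sampled program is feasible
almost surely, which is false, for instance, under Gaussian disturbances and bounded inputs.
The present paper removes that assumption for linear systems with convex constraints and i.i.d.\
additive and multiplicative uncertainty. The controller samples $S$ constraints at random stages of
a horizon $H$ and imposes only those satisfied by its previous plan, extended by a terminal rule.
The program is always convex and feasible. The closed-loop violation rate exceeds the failure rate
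of the extended plans at their last stage by at most $H\rho/(S+1)$, in expectation over every finite
period and almost surely in the limit. The case $H=1$ contains the original theorem, with
independently drawn first-step samples. For stable plants, the violation level $\ep$ can be met
whenever a reference controller is available that achieves a lower level with a margin and can be
simulated alongside the plant. Finally, among controllers that are never more cautious than their
samples require, the number of samples per step is worst-case optimal, up to a factor $1-\ep$ and
one sample.
\end{abstract}

\section{Introduction}\label{Sec:Intro}

In many applications of Model Predictive Control (MPC), the state may leave its constraint set as
long as this happens in no more than a given fraction $\ep$ of the time steps. Scenario-Based MPC
(SCMPC) meets such a specification by imposing the constraints on a few random samples of the
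uncertainty. It needs no explicit description of the distribution, and it solves only convex
programs.

The central guarantee for this method is due to Schildbach, Fagiano, Frei and Morari \cite{SFFM}.
If the first-step constraint has support rank $\rho$, then $K\geq\rho/\ep-1$ scenarios keep the
closed-loop violation rate below $\ep$, in expectation and almost surely. The result rests on
\emph{resolvability} \cite[Ass.\,5]{SFFM}: every sampled program along the closed loop must be
feasible with probability one. This requires, at every state that is visited, an input that puts the
next state into the constraint set almost surely (see Corollary \ref{The:Resolvable} and its proof).
With bounded inputs and a non-trivial constraint set, non-degenerate Gaussian disturbances are
therefore excluded. So is every plant that needs more than one step to recover from a violation.

Later closed-loop results of this type retain the assumption \cite{Grammatico,Nascimento}, while
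recent advances in scenario theory \cite{Romao,Calafiore26} concern a single program. Feasibility
can be restored by relaxing the constraints \cite{CalFag,Deori}, but the guarantees then refer to
the relaxed constraints. It can also be enforced by robust invariance, which relies on a known bound
on the uncertainty. That route has been combined with offline sampling \cite{Lorenzen} and with
feedback from the observed violations \cite{Korda,Fleming,Shi}. For unbounded additive disturbances,
\cite{Hewing} tightens the constraints offline and imposes them on a nominal state instead of the
measured one.

The closest idea to the present work is to demand that a new plan be no riskier than the shifted
previous plan. It appears in \cite{Yan} for discounted constraints, in \cite{WangGros} for
mission-wide constraints, and in \cite{Bartos} under the name of reconditioning. These methods have
to evaluate the risk of the previous plan. They do so by moment bounds \cite{Yan}, by Monte Carlo
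estimation followed by a scenario approximation \cite{WangGros}, or exactly for additive Gaussian
noise \cite{Bartos}.

In this paper the two plans are compared sample by sample, so that no probability is evaluated
online. Each of $S$ scenarios is checked at one random stage of a horizon $H$, and it is imposed
only if the shifted plan satisfies it. For linear systems with convex constraints and i.i.d.\
uncertainty, the following results are obtained.
\begin{itemize}
\item Without any feasibility assumption, the closed-loop violation rate is at most $H\rho/(S+1)$
plus the rate at which the shifted plans fail at their newly appended stage. This holds in
expectation and almost surely, with an exponential bound for finite times
(Theorem \ref{The:Main}).
\item Resolvability can thus be replaced by recovery in $H$ steps with probability $1-\ep_{0}$,
under a given terminal rule and for any $\ep_{0}<\ep$ (Theorem \ref{The:Recover}). The theorem of
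\cite{SFFM}, with independent first-step samples, is the case $H=1$, $\ep_{0}=0$.
\item For stable plants no assumption on the MPC closed loop remains. It suffices to supply a
reference controller that meets the specification with a margin and can be simulated alongside the
plant (Theorem \ref{The:Stable}). Unbounded noise, random system matrices and hard input constraints
may all be present.
\item For $m$ inputs and $\ep_{0}=0$, the method draws fewer than $mH(H+1)/(2\ep)$ samples of the
uncertainty per step on average. On a suitable plant, every controller that is never more cautious
than its samples require needs at least $1-\ep$ times this number, less one
(Theorem \ref{The:Lower}). In particular, softening the constraints of the original method does not
preserve its guarantee.
\end{itemize}

Section \ref{Sec:Problem} states the control problem and Section \ref{Sec:SCMPC} describes the
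controller. Section \ref{Sec:Samples} contains the analysis and the lower bound.
Section \ref{Sec:Exam} evaluates the bounds for an example, and Section \ref{Sec:Conc} concludes.

\section{Optimal Control Problem}\label{Sec:Problem}

The plant is the linear stochastic system
\begin{equation}\label{Equ:System}
  x_{t+1}=A(\de_{t})x_{t}+B(\de_{t})u_{t}+w(\de_{t}),
\end{equation}
with state $x_{t}\in\BR^{n}$, input $u_{t}\in\BU\subset\BR^{m}$ and a fixed initial state $x_{0}$.

\begin{assumption}[Uncertainty]\label{Ass:Uncertainty}
  The variables $\de_{0},\de_{1},\dots$ are i.i.d.\ on a probability space $(\Delta,\Pb)$. The
  controller can draw further independent samples from $\Pb$.
\end{assumption}

\begin{assumption}[Control Problem]\label{Ass:Control}
  (a) The state is measured. (b) The input set $\BU$ is non-empty, compact and convex. (c) The state
  constraint set $\BX$ is closed and convex. (d) The stage cost
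  $\ell:\BR^{n}\times\BR^{m}\to[0,\infty)$ is convex.
\end{assumption}

These are the standing assumptions of \cite{SFFM}, with closedness added so that minimizers exist.
As there, all sets and maps that occur are taken to be measurable.

Write $M_{t}:=\If\{x_{t+1}\notin\BX\}$. The aim is a low average stage cost, subject to
$u_{t}\in\BU$ at all times and to
\begin{subequations}\label{Equ:Spec}
\begin{align}
  \E\Bigl[\frac{1}{T}\sum_{t=0}^{T-1}M_{t}\Bigr]&\leq\ep\quad\text{for all }T\geq1,
  \label{Equ:SpecA}\\
  \limsup_{T\to\infty}\frac{1}{T}\sum_{t=0}^{T-1}M_{t}&\leq\ep\quad\text{almost surely},
  \label{Equ:SpecB}
\end{align}
\end{subequations}
for a given $\ep\in(0,0.5)$. The two lines of \eqref{Equ:Spec} are the conclusions that
\cite[Sec.\,4.3]{SFFM} obtains under resolvability.

\section{Scenario-Based Model Predictive Control}\label{Sec:SCMPC}

The controller carries a plan from one time step to the next. This section first defines plans and
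the way they are tested, and then the program that updates them.

\subsection{Plans, Tests and Candidates}

Fix a \emph{recovery horizon} $H\geq1$. A \emph{plan} $p=(p_{0},\dots,p_{H-1})$ consists of a vector
$p_{0}\in\BR^{m}$ and maps $p_{i}:\Delta^{i}\to\BR^{m}$. From a state $x$ and along a scenario
$\om=(d_{0},\dots,d_{H-1})\in\Delta^{H}$, it generates the inputs and states
\begin{equation}\label{Equ:Predict}
  \upsilon_{i}=p_{i}(d_{0},\dots,d_{i-1}),\qquad
  \xi_{i+1}=A(d_{i})\xi_{i}+B(d_{i})\upsilon_{i}+w(d_{i}),\qquad\xi_{0}=x.
\end{equation}
For fixed $x$ and $\om$, these are affine functions of the plan. Plans at time $t$ are always
started from $x=x_{t}$.

\begin{definition}[Test]\label{Def:Test}
  (a) A \emph{test} is a pair $\tau=(i,\om)$ of a stage $i\in\{1,\dots,H\}$ and a scenario. A plan
  \emph{passes} $\tau$ if $\upsilon_{0},\dots,\upsilon_{i-1}\in\BU$ and $\xi_{i}\in\BX$; otherwise it
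  \emph{fails}.
  (b) In a \emph{random test}, $i$ is uniformly distributed, and $\om$ is independent of $i$ with
  law $\Pb^{H}$.
\end{definition}

A test involves only the first $i$ entries of $\om$. Hence a random test consumes $(H+1)/2$ samples
of the uncertainty on average.

\begin{definition}[Candidate]\label{Def:Candidate}
  The initial candidate $\bar p_{\cdot|0}$ is any plan whose first input lies in $\BU$. If the plan
  $p_{\cdot|t}$ is selected at time $t$, the next candidate has the components
  \begin{equation*}
    \bar p_{i|t+1}(d_{0},\dots,d_{i-1}):=p_{i+1|t}(\de_{t},d_{0},\dots,d_{i-1}),
    \qquad i=0,\dots,H-2,
  \end{equation*}
  and a last component supplied by a \emph{terminal rule}. If its first input is not in $\BU$, the
  candidate is replaced by any plan whose first input is.
\end{definition}

The terminal rule is arbitrary. For example, it may append a constant input or a terminal feedback
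law. Open-loop plans, and plans $\upsilon_{i}=\Gamma\xi_{i}+c_{i}$ with a fixed gain $\Gamma$, can be
shifted with the state measurement alone. Other plans require knowledge of those parts of $\de_{t}$
on which they depend.

\subsection{The Relative Scenario Program}

At time $t$ the controller fixes, together with the candidate, a \emph{design}. It consists of
\begin{itemize}
\item a compact convex set $\Theta_{t}\subset\BR^{q}$ of decisions;
\item a continuous convex objective $J_{t}:\Theta_{t}\to\BR$;
\item an affine map $\theta\mapsto p(\theta)$ into the plans, such that $p_{0}(\theta)\in\BU$ on
$\Theta_{t}$ and $p(\bar\theta_{t})=\bar p_{\cdot|t}$ for some $\bar\theta_{t}\in\Theta_{t}$.
\end{itemize}
The design and the terminal rule may depend on the past and on auxiliary samples, such as scenarios
for a sample-average cost. Let $\CG_{t}$ be the $\sigma$-algebra generated by
$\de_{0},\dots,\de_{t-1}$, all tests drawn before time $t$, and all auxiliary samples up to and
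including time $t$.

Next, $S$ i.i.d.\ random tests $\tau_{t}^{(1)},\dots,\tau_{t}^{(S)}$ are drawn, independently of
$\CG_{t}$ and of the uncertainty acting on the plant. The \emph{Relative Scenario Program (RSP)} is
\begin{subequations}\label{Equ:RSP}
\begin{align}
  \min_{\theta\in\Theta_{t}}\quad&J_{t}(\theta)\\
  \text{s.t.}\quad&p(\theta)\text{ passes }\tau_{t}^{(k)}\text{ for every $k$ such that }
  \bar p_{\cdot|t}\text{ passes }\tau_{t}^{(k)}.
\end{align}
\end{subequations}
For a test $\tau$, define
\begin{equation}\label{Equ:Sets}
  C_{t}(\tau):=
  \begin{cases}
    \{\theta\in\Theta_{t}\mid p(\theta)\text{ passes }\tau\}
      &\text{if }\bar p_{\cdot|t}\text{ passes }\tau,\\
    \Theta_{t}&\text{otherwise.}
  \end{cases}
\end{equation}
Each $C_{t}(\tau)$ is closed and convex, and it contains $\bar\theta_{t}$. The RSP is therefore a
feasible convex program for every outcome of the uncertainty. Its minimizer of least Euclidean norm
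is denoted by $\theta_{t}$. The selected plan is $p_{\cdot|t}:=p(\theta_{t})$, and the applied input
is $u_{t}:=p_{0|t}\in\BU$.

\begin{remark}[Choice of the Design]\label{Rem:Design}
  (a) \emph{First input.} Let $\theta\in\BU^{N}$ be an input sequence over any prediction horizon
  $N$, and let $J_{t}$ be an MPC cost, possibly with soft state constraints. Let $p(\theta)$ be the
  candidate with its first input replaced by that of $\theta$. The remainder of the candidate then
  serves as a backup, as in a predictive safety filter \cite{Wabersich}.
  (b) \emph{All inputs.} Let $\theta\in\BU^{H}$ itself be the open-loop plan, and let the terminal
  rule append an element of $\BU$.
  (c) \emph{Segment.} Compute any plan with first input in $\BU$ from auxiliary samples, and let
  $p(\theta)$, $\theta\in[0,1]$, join the candidate to it. Related one-dimensional scenario programs
  are used in \cite{FAST,Grammatico}.
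\end{remark}

\subsection{A-Posteriori Scenario Removal}

As in \cite{CampGar,SFFM}, a deterministic algorithm may delete $R$ of the $S$ tests after
inspecting all of them. The solution $\theta_{t}$ is then computed from the remaining tests.
Figure \ref{Fig:Algorithm} summarizes the controller.

\begin{figure}[h]
  \centering
  \fbox{\begin{minipage}{0.85\textwidth}
  \begin{enumerate}
  \item Given $x_{t}$, form the candidate and fix the design.
  \item Draw $S$ random tests. If $R>0$, delete $R$ of them.
  \item Minimize $J_{t}$ subject to those remaining tests that the candidate passes.
  \item Apply the first input of the resulting plan and store the plan.
  \end{enumerate}
  \end{minipage}}
  \caption{One time step of the controller.\label{Fig:Algorithm}}
\end{figure}

\section{Problem Structure and Sample Complexity}\label{Sec:Samples}

The probability that the next state leaves $\BX$ cannot be bounded at every state, because it may
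equal one whatever the input. The analysis bounds instead the number of future violations that a
single update adds to those of the candidate. Every closed-loop violation is then charged either to
an update or to the terminal rule.

\subsection{Support Rank}

\begin{definition}[Support Rank]\label{Def:Rank}
  The design has \emph{support rank at most $\rho\geq1$} if, at every time, there is a linear map
  $P_{t}:\BR^{q}\to\BR^{\rho}$ with the following property. For $\theta\in\Theta_{t}$, whether
  $p(\theta)$ passes a given test depends on $\theta$ only through $P_{t}\theta$.
\end{definition}

This is the notion of \cite{SFM}, applied to tests. In Remark \ref{Rem:Design} one can take $\rho=m$
in case (a), $\rho=Hm$ in case (b), and $\rho=1$ in case (c). The next lemma is the Helly argument
of \cite{CalCamp,SFM}. A proof that needs no non-degeneracy condition is included in
Appendix \ref{Sec:App}.

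\begin{lemma}[Small Bases]\label{The:Basis}
  Let $\Theta\subset\BR^{q}$ be compact and convex, let $J:\Theta\to\BR$ be continuous and convex,
  and let $P:\BR^{q}\to\BR^{\rho}$ be linear. Let $C_{k}$, $k\in I$, be finitely many closed convex
  subsets of $\Theta$ with a common point, such that membership of $\theta\in\Theta$ in $C_{k}$
  depends only on $P\theta$. For $I'\subset I$, let $\theta_{I'}$ be the least-norm minimizer of $J$
  on $\Theta\cap\bigcap_{k\in I'}C_{k}$. Then there is a set $I_{0}\subset I$ with
  $|I_{0}|\leq\rho$ such that $\theta_{I'}=\theta_{I}$ whenever $I_{0}\subset I'\subset I$.
\end{lemma}

\subsection{Sample Complexity}

Let $V_{t}(\theta)$ be the probability that $\theta\notin C_{t}(\tau)$ for a new random test $\tau$,
and let $V_{t}:=V_{t}(\theta_{t})$. Thus $V_{t}$ is the probability of a test that the candidate
passes and the selected plan fails. Given $\CG_{t}$, the RSP is an ordinary scenario program with
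the i.i.d.\ constraints \eqref{Equ:Sets}. The leave-one-out argument of \cite{CalCamp} and the
compression argument of \cite{Margellos} therefore apply.

\begin{lemma}[Risk of One Update]\label{The:OneStep}
  Let Assumptions \ref{Ass:Uncertainty} and \ref{Ass:Control} hold, and let the support rank be at
  most $\rho$.
  (a) If $R=0$, then $\E[V_{t}\mid\CG_{t}]\leq\rho/(S+1)$.
  (b) If $S\geq R+\rho$, then for every removal algorithm
  \begin{equation}\label{Equ:Removal}
    \E[V_{t}\mid\CG_{t}]\leq\int_{0}^{1}\min\Bigl\{1,\binom{S}{\rho}
    \sum_{j=0}^{R}\binom{S-\rho}{j}\nu^{j}(1-\nu)^{S-\rho-j}\Bigr\}\,d\nu.
  \end{equation}
\end{lemma}

\begin{proof}
Condition on $\CG_{t}$ throughout.

(a) Take $S+1$ independent random tests with sets $C_{k}$, $k\in I:=\{1,\dots,S+1\}$, and let
$I_{0}$ be as in Lemma \ref{The:Basis}. If $k\notin I_{0}$, then
$\theta_{I\setminus\{k\}}=\theta_{I}\in C_{k}$. Hence at most $\rho$ of the $S+1$ events
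$\{\theta_{I\setminus\{k\}}\notin C_{k}\}$ occur. By symmetry, each of them has probability
$\E[V_{t}\mid\CG_{t}]$.

(b) Apply Lemma \ref{The:Basis} to the $S-R$ remaining tests. It gives $\theta_{t}=\theta_{I'}$ for
some index set $I'$ of size exactly $\rho$, and this point lies outside at most $R$ of the other
$S-\rho$ sets. For a fixed $I'$, given the tests in $I'$, the number of such sets is binomial with
parameters $S-\rho$ and $V_{t}(\theta_{I'})$. A union bound over $I'$ shows that the integrand in
\eqref{Equ:Removal} bounds $\Pb[V_{t}>\nu\mid\CG_{t}]$. Integration over $\nu$ gives the claim.
\end{proof}

\begin{definition}[Update Level]\label{Def:Level}
  A constant $\beta>0$ is an \emph{update level} of the controller if
  $H\E[V_{t}\mid\CG_{t}]\leq\beta$ almost surely for all $t$.
\end{definition}

Without removal, Lemma \ref{The:OneStep} provides the update level
\begin{equation}\label{Equ:Level}
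  \beta=\frac{H\rho}{S+1}.
\end{equation}

\begin{remark}[Other Removal Bounds]\label{Rem:Removal}
  Theorems \ref{The:Main} and \ref{The:Recover} below depend on the sampling only through $\beta$.
  The bound \eqref{Equ:Removal} may thus be replaced by any sharper bound for a single scenario
  program whose hypotheses are met. This includes the bound of \cite{CampGar,SFM}, from which the
  admissible sample-removal pairs of \cite{SFFM} are computed, and those of
  \cite{Romao,Calafiore26}.
\end{remark}

\subsection{Closed-Loop Properties}

For the analysis, plans are tested on the uncertainty that will actually act on the plant. Let
$\om_{t}:=(\de_{t},\dots,\de_{t+H-1})$ and, for $i=1,\dots,H$,
\begin{equation*}
  F_{i|t}:=\If\{p_{\cdot|t}\text{ fails }(i,\om_{t})\},\quad
  \bar F_{i|t}:=\If\{\bar p_{\cdot|t}\text{ fails }(i,\om_{t})\},\quad
  D_{i|t}:=F_{i|t}(1-\bar F_{i|t}).
\end{equation*}
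So $D_{i|t}=1$ means that the update at time $t$ introduces a failure for time $t+i$.

The state $x_{t+1}$ enters the horizon at time $r(t):=\max\{0,t+1-H\}$. Define the \emph{residual
failure}
\begin{equation}\label{Equ:Residual}
  Z_{t}:=\bar F_{t+1-r(t)\,|\,r(t)}.
\end{equation}
For $t\geq H-1$, it indicates that the candidate of time $t+1-H$ fails at its last stage. For
smaller $t$, it refers to an earlier stage of the initial candidate.

\begin{lemma}[Origin of a Violation]\label{The:Origin}
  For every $t$ and every outcome,
  \begin{equation*}
    M_{t}\leq Z_{t}+\max_{r(t)\leq s\leq t}D_{t+1-s|s}.
  \end{equation*}
\end{lemma}

\begin{proof}
Suppose that $F_{i|s}=0$ for some $i\geq2$. Then $p_{1|s}(\de_{s})\in\BU$, so no replacement takes
place in Definition \ref{Def:Candidate}. Started from $x_{s+1}$ along $\om_{s+1}$, the new candidate
reproduces the inputs $\upsilon_{1},\dots,\upsilon_{i-1}$ and the state $\xi_{i}$ of $p_{\cdot|s}$.
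Therefore
\begin{equation}\label{Equ:Shift}
  \bar F_{i-1|s+1}\leq F_{i|s},\qquad i=2,\dots,H.
\end{equation}
Now assume that the right-hand side of the claim is zero. Then $\bar F_{t+1-s|s}=0$ for $s=r(t)$.
Whenever this holds for some $s\in\{r(t),\dots,t\}$, the equality $D_{t+1-s|s}=0$ gives
$F_{t+1-s|s}=0$. If $s<t$, then \eqref{Equ:Shift} gives $\bar F_{t-s|s+1}=0$. By induction
$F_{1|t}=0$, which means that $x_{t+1}\in\BX$.
\end{proof}

Lemma \ref{The:Origin} is a one-sided, pathwise relative of the telescoping used in policy
improvement \cite{Kakade}. It leads to the main result.

\begin{theorem}\label{The:Main}
  Let Assumptions \ref{Ass:Uncertainty} and \ref{Ass:Control} hold. Let the controller of
  Section \ref{Sec:SCMPC} use any terminal rule and any design, and let $\beta$ be an update level,
  such as \eqref{Equ:Level} for $R=0$. Then every RSP is feasible, $u_{t}\in\BU$ for all $t$, and
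  the following statements hold.

  (a) For every $T\geq1$,
  \begin{equation*}
    \E\Bigl[\frac{1}{T}\sum_{t=0}^{T-1}M_{t}\Bigr]\leq
    \beta+\E\Bigl[\frac{1}{T}\sum_{t=0}^{T-1}Z_{t}\Bigr].
  \end{equation*}

  (b) For every $T\geq1$ and every $a>\beta$,
  \begin{equation*}
    \Pb\Bigl[\frac{1}{T}\sum_{t=0}^{T-1}(M_{t}-Z_{t})\geq a\Bigr]\leq
    \exp\Bigl(-\frac{T}{4H}\Bigl(a\ln\frac{a}{\beta}-a+\beta\Bigr)\Bigr).
  \end{equation*}

  (c) Almost surely, $\limsup_{T\to\infty}\frac{1}{T}\sum_{t=0}^{T-1}(M_{t}-Z_{t})\leq\beta$.
\end{theorem}

\begin{proof}
Feasibility and $u_{t}\in\BU$ were shown after \eqref{Equ:Sets}. The scenario $\om_{s}$ has law
$\Pb^{H}$, and it is independent of $\CG_{s}$ and the tests of time $s$, which together determine
both plans. The stage of a random test is uniform, so
\begin{equation}\label{Equ:Update}
  \E\Bigl[\sum_{i=1}^{H}D_{i|s}\Bigm|\CG_{s}\Bigr]=H\E[V_{s}\mid\CG_{s}]\leq\beta.
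\end{equation}

(a) Bound the maximum in Lemma \ref{The:Origin} by a sum, and add over $t$. Each $D_{i|s}$ occurs at
most once, namely for $t=s+i-1$. Hence
\begin{equation*}
  \sum_{t=0}^{T-1}(M_{t}-Z_{t})\leq\sum_{s=0}^{T-1}\sum_{i=1}^{H}D_{i|s},
\end{equation*}
and the claim follows from \eqref{Equ:Update}.

(b) Divide $\{0,\dots,T-1\}$ into the blocks $\CT_{j}:=\{s<T\mid jH\leq s<(j+1)H\}$, and let
\begin{equation*}
  Y_{j}:=\bigl|\{s+i\mid s\in\CT_{j},\ 1\leq i\leq H,\ D_{i|s}=1\}\bigr|.
\end{equation*}
Lemma \ref{The:Origin} gives $\sum_{t<T}(M_{t}-Z_{t})\leq\sum_{j}Y_{j}$. The times $s+i$ lie between
$jH+1$ and $(j+2)H-1$. Hence $0\leq Y_{j}\leq2H$, and $Y_{j}$ is $\CG_{(j+2)H}$-measurable.
Moreover, $\E[Y_{j}\mid\CG_{jH}]\leq\beta|\CT_{j}|$ by \eqref{Equ:Update}. For $\lambda>0$, the
inequality $e^{\lambda y}\leq1+(e^{\lambda}-1)y$ on $[0,1]$ yields
\begin{equation*}
  \E\bigl[e^{\lambda Y_{j}/(2H)}\bigm|\CG_{jH}\bigr]\leq
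  \exp\Bigl((e^{\lambda}-1)\frac{\beta|\CT_{j}|}{2H}\Bigr).
\end{equation*}
By successive conditioning these bounds multiply over the even $j$, and likewise over the odd $j$.
The Cauchy--Schwarz inequality combines the two products into
\begin{equation*}
  \E\Bigl[\exp\Bigl(\frac{\lambda}{4H}\sum_{j}Y_{j}\Bigr)\Bigr]\leq
  \exp\Bigl((e^{\lambda}-1)\frac{\beta T}{4H}\Bigr).
\end{equation*}
Markov's inequality with $\lambda=\ln(a/\beta)$ proves (b).

(c) The bound in (b) is summable over $T$. Apply the Borel--Cantelli lemma for each rational
$a>\beta$.
\end{proof}

It remains to bound the residual failures. The simplest sufficient condition is the following
multi-step counterpart of resolvability.

\begin{assumption}[Recoverability]\label{Ass:Recover}
  There is an $\ep_{0}\in[0,\ep)$ such that, almost surely, every candidate fails $(H,\om)$ with
  probability at most $\ep_{0}$ over $\om\sim\Pb^{H}$. The initial candidate satisfies this bound at
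  each stage $i=1,\dots,H$.
\end{assumption}

After time $0$, nothing is required of the predicted states at the stages $1,\dots,H-1$. They may
lie outside $\BX$ with certainty.

\begin{theorem}\label{The:Recover}
  Let Assumptions \ref{Ass:Uncertainty}, \ref{Ass:Control} and \ref{Ass:Recover} hold. If the
  controller has an update level $\beta\leq\ep-\ep_{0}$, then the closed loop satisfies
  \eqref{Equ:Spec}. For $R=0$ and support rank at most $\rho$, it suffices that
  \begin{equation}\label{Equ:SampleSize}
    S\geq\frac{H\rho}{\ep-\ep_{0}}-1.
  \end{equation}
\end{theorem}

\begin{proof}
Assumption \ref{Ass:Recover} gives $\E[Z_{t}\mid\CG_{r(t)}]\leq\ep_{0}$, so \eqref{Equ:SpecA}
follows from Theorem \ref{The:Main}(a). The variable $Z_{t}$ is $\CG_{t+1}$-measurable. Along each
residue class of $t\geq H-1$ modulo $H$, the variables $Z_{t}-\E[Z_{t}\mid\CG_{t+1-H}]$ are
therefore bounded martingale differences, and their averages tend to zero almost surely. Thus
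$\limsup_{T}\frac{1}{T}\sum_{t<T}Z_{t}\leq\ep_{0}$, and \eqref{Equ:SpecB} follows from
Theorem \ref{The:Main}(c).
\end{proof}

With the design of Remark \ref{Rem:Design}(a), the bound \eqref{Equ:SampleSize} amounts to about
$m/(\ep-\ep_{0})$ sampled constraints per stage, whatever the values of $H$ and $N$.

To recover the result of \cite{SFFM}, take $H=1$ and $S=K$. Let $\theta$ be the input sequence of
the finite-horizon scenario program of \cite{SFFM}, and let $p(\theta)$ be its first input. Let
$J_{t}$ and $\Theta_{t}$ describe the cost and all constraints of that program except the first-step
state constraints, built from auxiliary scenarios. The $K$ first-step samples are thereby
independent of the rest of the program. This independence is not spelled out in \cite{SFFM}, but it
is part of the setting of \cite{SFM}, on which the proof there relies.

\begin{corollary}[Resolvable Case]\label{The:Resolvable}
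  In the setting just described, let Assumptions \ref{Ass:Uncertainty} and \ref{Ass:Control} hold,
  let the support rank be at most $\rho$, and let $K\geq\rho/\ep-1$. Suppose that the program with
  all $K$ first-step constraints is almost surely feasible at every time. Then there are an initial
  candidate and a terminal rule for which Assumption \ref{Ass:Recover} holds with $\ep_{0}=0$, and
  for which the RSP almost surely coincides with that program.
\end{corollary}

The proof is in Appendix \ref{Sec:App}. Since no test is dropped, these candidates never have to be
computed. Theorem \ref{The:Recover} thus returns the guarantee of \cite{SFFM} with the same sample
size, using Remark \ref{Rem:Removal} if $R>0$. Theorem \ref{The:Main}(b) adds a finite-time bound
to it.

\subsection{Stable Plants}

Under unbounded noise the state may be carried arbitrarily far from $\BX$, so even
Assumption \ref{Ass:Recover} can fail. For stable plants, the residual failures can be bounded
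directly. With Euclidean norms, let
\begin{equation*}
  g_{i}:=\E\bigl\|A(\de_{i})\cdots A(\de_{1})B(\de_{0})\bigr\|,\qquad
  \gamma_{j}:=\diam(\BU)\sum_{i\geq j}g_{i},
\end{equation*}
where $g_{0}=\E\|B(\de_{0})\|$. The plant is called \emph{stable} if $\sum_{i}g_{i}<\infty$. This
holds, with geometric decay, if $x_{t+1}=A(\de_{t})x_{t}$ is mean-square stable and $g_{0}<\infty$.

Let $\psi:\BR^{n}\to\BU$ be any \emph{reference controller}, possibly nonlinear. Its trajectory under
the uncertainty that acts on the plant is
\begin{equation}\label{Equ:Reference}
  z_{t+1}=A(\de_{t})z_{t}+B(\de_{t})\psi(z_{t})+w(\de_{t}),\qquad z_{0}=x_{0}.
\end{equation}
As the candidate at time $t$, take the inputs that $\psi$ generates along the scenario when started
from $z_{t}$. The design of Remark \ref{Rem:Design}(a) changes only the first input, so these
candidates obey Definition \ref{Def:Candidate}. Their later inputs do not depend on $\theta$, and
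the RSP is convex for every $\psi$.

The controller must be able to simulate \eqref{Equ:Reference}. The state measurements suffice for
this if $A$ and $B$ are deterministic, and no simulation is needed if $\psi$ is constant. Otherwise
the realized values of $A$, $B$ and $w$ must be observed after each step.

For $\eta>0$, let $\BX_{\eta}$ be the set of points whose closed $\eta$-ball lies in $\BX$.

\begin{theorem}\label{The:Stable}
  Let Assumptions \ref{Ass:Uncertainty} and \ref{Ass:Control} hold, and let the plant be stable.
  Suppose that the trajectory \eqref{Equ:Reference} satisfies \eqref{Equ:Spec} with $\BX_{\eta}$ in
  place of $\BX$ and some $\ep_{\psi}<\ep$ in place of $\ep$. Use the candidates above, the design
  of Remark \ref{Rem:Design}(a), and $R=0$.

  (a) For any objectives $J_{t}$, the closed loop satisfies \eqref{Equ:Spec} provided that
  \begin{equation}\label{Equ:StableCond}
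    \ep_{\psi}+\frac{\gamma_{H}}{\eta}+\frac{Hm}{S+1}\leq\ep.
  \end{equation}
  Such $H$ and $S$ always exist.

  (b) Suppose also that $\ell(\cdot,\upsilon)$ is $\Lambda$-Lipschitz for all $\upsilon\in\BU$, that
  $\E\|z_{t}\|<\infty$ for all $t$, and that $J_{t}(\theta)$ is the expectation over $\om$ of
  $\sum_{i=0}^{H-1}\ell(\xi_{i},\upsilon_{i})$ under $p(\theta)$. Then, for every $T\geq1$,
  \begin{equation*}
    \sum_{t=0}^{T-1}\E\bigl[\ell(x_{t},u_{t})\bigr]\leq
    \sum_{t=0}^{T+H-2}\E\bigl[\ell(z_{t},\psi(z_{t}))\bigr]+T\Lambda\gamma_{H-1}.
  \end{equation*}
\end{theorem}

\begin{proof}
Let $\bar\xi_{j|t}$ be the state of the candidate at stage $j$ along $\om_{t}$. It results from the
inputs $u_{s}$ for $s<t$ and $\psi(z_{s})$ for $t\leq s<t+j$. By linearity,
\begin{equation*}
  \bar\xi_{j|t}-z_{t+j}=\sum_{s=0}^{t-1}
  A(\de_{t+j-1})\cdots A(\de_{s+1})B(\de_{s})\bigl(u_{s}-\psi(z_{s})\bigr).
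\end{equation*}
Each product has at least $j$ factors $A$. Extend $(\de_{t})$ to a two-sided i.i.d.\ sequence. Then
\begin{equation}\label{Equ:Deviation}
  \|\bar\xi_{j|t}-z_{t+j}\|\leq W^{(j)}_{t+j},
\end{equation}
where
\begin{equation*}
  W^{(j)}_{s}:=\diam(\BU)\sum_{i\geq j}
  \bigl\|A(\de_{s-1})\cdots A(\de_{s-i})B(\de_{s-i-1})\bigr\|.
\end{equation*}
The process $(W^{(j)}_{s})_{s}$ is stationary and ergodic, it has mean $\gamma_{j}$, and it does not
depend on the controller.

(a) All inputs of the candidates lie in $\BU$, and $\bar\xi_{j|0}=z_{j}$. Together with
\eqref{Equ:Deviation} this gives, for all $t\geq0$,
\begin{equation*}
  Z_{t}\leq\If\{z_{t+1}\notin\BX_{\eta}\}+\If\{W^{(H)}_{t+1}>\eta\}.
\end{equation*}
The last indicator has mean at most $\gamma_{H}/\eta$ by Markov's inequality. By the ergodic
theorem, its time-average converges to that mean almost surely. Parts (a) and (c) of
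Theorem \ref{The:Main}, with $\rho=m$, now give \eqref{Equ:Spec}. Since $\gamma_{H}\to0$, condition
\eqref{Equ:StableCond} is met by choosing first $H$ and then $S$.

(b) All expected costs are finite, because every predicted state differs from the corresponding
reference state by an integrable amount. Let $\bar c_{i|t}$ be the cost of the candidate at stage
$i$ along $\om_{t}$, and let $h_{t}:=\sum_{i=0}^{H-2}\E[\bar c_{i|t}]\geq0$. The stages
$1,\dots,H-1$ of the selected plan are the stages $0,\dots,H-2$ of the next candidate. As
$\bar\theta_{t}$ is feasible,
\begin{equation*}
  \E[\ell(x_{t},u_{t})]+h_{t+1}=\E[J_{t}(\theta_{t})]\leq\E[J_{t}(\bar\theta_{t})]
  =h_{t}+\E[\bar c_{H-1|t}].
\end{equation*}
By \eqref{Equ:Deviation}, the last term is at most
$\E[\ell(z_{t+H-1},\psi(z_{t+H-1}))]+\Lambda\gamma_{H-1}$. Add over $t<T$, and note that $h_{0}$ is
the expected cost of the reference over its first $H-1$ steps.
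\end{proof}

Apart from its margins, the hypothesis on $\psi$ says that the control problem is feasible. If the
$g_{i}$ decay geometrically, then $H$ needs to grow only logarithmically in
$1/(\eta(\ep-\ep_{\psi}))$.

\subsection{A Lower Bound on the Number of Samples}

For $\rho=m$ and $\ep_{0}=0$, the choice $S=\lceil Hm/\ep\rceil-1$ consumes on average
\begin{equation}\label{Equ:Budget}
  S\,\frac{H+1}{2}<\frac{\kappa}{\ep},\qquad\kappa:=\frac{mH(H+1)}{2},
\end{equation}
samples of the uncertainty per step. The following plant shows that the quadratic growth in $H$, and
also its constant, are needed by any controller that takes its caution from the samples alone.

Write $[s]$ for the residue of $s$ modulo $H$. The uncertainty has independent components
$\de^{j,c}$, for $j=1,\dots,m$ and residues $c$, each uniform on $[0,1]$. Let $\BU=[0,1]^{m}$ and
$\ell(\xi,\upsilon)=\sum_{j}|1-\upsilon^{j}|$. The state is
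\begin{equation*}
  x_{t}=(e_{t};\,u_{t-1},\dots,u_{t-H};\,\de_{t-1},\dots,\de_{t-H}),
\end{equation*}
where $e_{t}\in\BR^{H}$ is the unit vector with index $[t]$, and entries with a negative time index
are zero. The dynamics consist of a cyclic permutation and two shift registers. They have the form
\eqref{Equ:System}, with deterministic $A$, $B$ and bounded additive noise. Let $\BX$ be the
polyhedron given by
\begin{equation*}
  u^{j}_{t-a}-\de^{j,c}_{t-b}\leq1-e_{t}^{[c+a]}\qquad
  \text{for all $j$, $c$ and }1\leq b\leq a\leq H.
\end{equation*}
Along trajectories, the inequalities with $c\neq[t-a]$ hold automatically. Therefore
\begin{equation}\label{Equ:Hard}
  x_{t}\in\BX\quad\Longleftrightarrow\quad
  u^{j}_{s}\leq\de^{j,[s]}_{r}\ \text{ for all $j$ and }t-H\leq s\leq r\leq t-1.
\end{equation}
Each input is thus exposed to the uncertainty for $H$ steps and cannot be withdrawn.

Given samples drawn at time $t$, let $\mu^{j}_{t}$ be the smallest sampled value of $\de^{j,[t]}$,
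or $1$ if there are no samples. Then $\mu_{t}$ is the cheapest input that causes no violation along
any sequence assembled from these samples.

\begin{definition}[Scenario Law]\label{Def:Law}
  A causal controller for this plant is a \emph{scenario law with budget $L$} if it acts as follows
  at every time $t$. It chooses a number $L_{t}$, whose conditional mean given the past is at most
  $L$. It then draws $L_{t}$ fresh samples and applies an input $u_{t}\in\BU$ that costs no more
  than $\mu_{t}$.
\end{definition}

The samples may be arranged in scenarios or trees, reused across stages, or discarded. Some
restriction on caution is unavoidable, since the input $0$ is safe and needs no samples.

\begin{theorem}\label{The:Lower}
  Let $m,H\geq1$ and consider the plant above.

  (a) Every scenario law with budget $L$ satisfies
  \begin{equation}\label{Equ:Lower}
    \Pb[x_{t}\notin\BX]\geq\frac{\kappa}{L+1+\kappa}\qquad\text{for all }t\geq H.
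  \end{equation}
  Hence \eqref{Equ:SpecA} requires $L\geq(1-\ep)\kappa/\ep-1$.

  (b) Let the controller of Section \ref{Sec:SCMPC} use the zero plan as its candidate and minimize
  the stage cost over the first input, with $R=0$ and $S=\lceil Hm/\ep\rceil-1$. This is a scenario
  law with a budget below $\kappa/\ep$, and it satisfies \eqref{Equ:Spec}.
\end{theorem}

\begin{proof}
(a) Let $\CF_{s}$ contain everything that precedes the choice of $L_{s}$, and put
$\sigma_{s}:=\sum_{j}\mu^{j}_{s}$. By Definition \ref{Def:Law}, $\sum_{j}u^{j}_{s}\geq\sigma_{s}$.

Given $\CF_{s}$ and $L_{s}=k$, the $\mu_{s}^{j}$ are independent minima of $k$ uniform variables.
Let $\mu$ be one of them, and let $G$ be an independent gamma variable with shape $k+1$ and scale
$1$. Then $\mu G$ is exponential with mean $1$, also for $k=0$. For $a>0$, Jensen's inequality gives
\begin{equation*}
  \E[e^{-a\mu}]\leq\E\bigl[e^{-a\mu G/(k+1)}\bigr]=\Bigl(1+\frac{a}{k+1}\Bigr)^{-1}.
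\end{equation*}
The $m$-th power of the right-hand side is at most $(k+1)/(k+1+am)$, which is concave and increasing
in $k$. A second use of Jensen's inequality yields
\begin{equation}\label{Equ:Laplace}
  \E[e^{-a\sigma_{s}}\mid\CF_{s}]\leq\varphi_{a}:=\Bigl(1+\frac{am}{L+1}\Bigr)^{-1}.
\end{equation}

Fix $t\geq H$. Let $E_{r}$ be the event that all inequalities in \eqref{Equ:Hard} that involve
$\de_{r}$ hold, and let $Q_{r}:=\sum_{s=t-H}^{r-1}\sigma_{s}$. The claim is that
\begin{equation}\label{Equ:Induction}
  \Pb[E_{r}\cap\dots\cap E_{t-1}\mid\CF_{r}]\leq e^{-(t-r)Q_{r}}\prod_{a=1}^{t-r}\varphi_{a},
  \qquad t-H\leq r\leq t.
\end{equation}
This is trivial for $r=t$. Suppose that it holds for $r+1$. The residues $[s]$ for
$t-H\leq s\leq r$ are distinct. Given everything up to the choice of $u_{r}$, the event $E_{r}$
therefore has probability
\begin{equation*}
  \prod_{s=t-H}^{r}\prod_{j=1}^{m}(1-u^{j}_{s})\leq e^{-Q_{r+1}}.
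\end{equation*}
Moreover, $E_{r}\in\CF_{r+1}$, and $Q_{r+1}$ is determined before $\de_{r}$. The left-hand side of
\eqref{Equ:Induction} is thus at most
\begin{equation*}
  \E\bigl[e^{-(t-r)Q_{r+1}}\bigm|\CF_{r}\bigr]\prod_{a=1}^{t-r-1}\varphi_{a}.
\end{equation*}
Since $Q_{r+1}=Q_{r}+\sigma_{r}$, the bound \eqref{Equ:Laplace} with $a=t-r$ completes the
induction. For $r=t-H$ one obtains
\begin{equation*}
  \Pb[x_{t}\in\BX]\leq\prod_{a=1}^{H}\Bigl(1+\frac{am}{L+1}\Bigr)^{-1}
  \leq\Bigl(1+\frac{\kappa}{L+1}\Bigr)^{-1},
\end{equation*}
which is \eqref{Equ:Lower}. Letting $T\to\infty$ in \eqref{Equ:SpecA} gives the bound on $L$.

(b) After $H$ zero inputs, all stored inputs vanish and the state lies in $\BX$. The same is true at
every stage of the initial candidate. So Assumption \ref{Ass:Recover} holds with $\ep_{0}=0$, and
Theorem \ref{The:Recover} gives \eqref{Equ:Spec}. The controller can draw the $S$ stages first and
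take $L_{t}$ to be their sum, whose mean is given in \eqref{Equ:Budget}. Replacing the first input
of the candidate by $\mu_{t}$ affects only the inequalities that involve $u_{t}$, and these hold in
every sampled test. Hence $\mu_{t}$ is feasible for the RSP, and $u_{t}$ costs no more than
$\mu_{t}$.
\end{proof}

\begin{remark}[Soft Constraints]
  Apply the controller of \cite{SFFM} to this plant, with $N=H$ and $K+1=m/\ep$ (taken to be an
  integer), and replace each state inequality by a penalty on its excess. The program separates over
  the input components, and the first input incurs no penalty up to $\mu_{t}$. So this is a scenario
  law with budget $KH$, and by \eqref{Equ:Lower} its violation probability for $t\geq H$ is at least
  $\ep(H+1)/(2+\ep(H+1))$. For $\ep=10\%$ and $H=19$ this equals $50\%$, whatever the penalty
  weights.
\end{remark}

\section{Numerical Example}\label{Sec:Exam}

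\subsection{System Data}

A room is heated with limited power against a random heat loss,
\begin{equation*}
  x_{t+1}=\tfrac12x_{t}+u_{t}-1+\de_{t},\qquad x_{0}=2,\qquad\BU=[0,2],\qquad\BX=[0,\infty).
\end{equation*}
Here $\de_{t}$ is normal with mean $0$ and variance $1/4$, the stage cost is $|u_{t}|$, and
$\ep=10\%$. At every state, a sampled first-step constraint demands an input above $2$ with positive
probability. Resolvability thus fails for every $K\geq1$.

Let the candidate be full heating, $\upsilon_{i}\equiv2$, and minimize the first input. If test $k$
has stage $i_{k}$, and the candidate reaches the state $\bar\xi^{(k)}$ at that stage, then the RSP
has the solution
\begin{equation*}
  u_{t}=\max\Bigl\{0,\ 2-\min_{k:\ \bar\xi^{(k)}\geq0}2^{i_{k}-1}\bar\xi^{(k)}\Bigr\},
\end{equation*}
where an empty minimum is $+\infty$.

\subsection{Guaranteed Violation Levels}

Let $y_{t+1}=y_{t}/2+\de_{t}$ with $y_{0}=0$. Consider the predicted state that defines $Z_{t}$. For
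$t\leq H-1$ it equals $2+y_{t+1}$. For larger $t$, the last $H$ inputs leading to it equal $2$ and
the earlier ones are non-negative, so it is at least $2-2^{2-H}+y_{t+1}$. In both cases
\begin{equation*}
  Z_{t}\leq\If\{y_{t+1}<-(2-2^{2-H})\}.
\end{equation*}
The process $y_{t}$ is a centered, ergodic Gaussian autoregression whose variance increases to
$1/3$. Hence the mean of each $Z_{t}$, and almost surely the upper limit of their averages, are at
most $\Phi(-\sqrt3\,(2-2^{2-H}))$, where $\Phi$ is the standard normal distribution function.

Table \ref{Tab:Levels} lists the levels for which Theorem \ref{The:Main} then guarantees
\eqref{Equ:Spec}. With $H=3$, the specification is met with $31$ scalar constraints per step. For
comparison, the rule of \cite{SFFM} would select $K=9$ scenarios, that is, $27$ constraints over
three stages, but its guarantee does not apply here.

\begin{table}[h]
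  \centering
  \renewcommand\arraystretch{1.3}
  \begin{tabular}{l||rrr}
    $\ep=10\%$ & $H=2$ & $H=3$ & $H=4$\\ \hline\hline
    tests $S$ & $34$ & $31$ & $40$\\
    bound on residual failures & $4.17\%$ & $0.47\%$ & $0.13\%$\\
    update level $H/(S+1)$ & $5.72\%$ & $9.38\%$ & $9.76\%$\\
    guaranteed violation level & $9.89\%$ & $9.85\%$ & $9.89\%$
  \end{tabular}
  \caption{Values of the bounds, rounded upwards. These are not simulation results.
  \label{Tab:Levels}}
\end{table}

\section{Conclusion}\label{Sec:Conc}

The closed-loop guarantee of SCMPC has been extended to linear plants with i.i.d.\ uncertainty that
cannot be returned to their constraint set in one step, or with certainty. Imposing only the sampled
constraints that the shifted plan satisfies keeps every program feasible, and it adds at most
$H\rho/(S+1)$ to the rate of residual failures. The sample size of the resolvable case is retained.
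For longer recovery horizons, the number of samples is worst-case optimal to first order in $\ep$
among scenario laws. Outside the resolvable case, the method requires a suitable terminal rule or
reference controller, whose construction has not been addressed.

\appendix
\section{Proof of Lemma \ref{The:Basis} and Corollary \ref{The:Resolvable}}\label{Sec:App}

\subsection*{Proof of Lemma \ref{The:Basis}}

Each set of minimizers is non-empty, compact and convex, so the points $\theta_{I'}$ exist and are
unique. Let $E$ be the set of all $\theta\in\Theta$ such that either $J(\theta)<J(\theta_{I})$, or
$J(\theta)=J(\theta_{I})$ and $\|\theta\|<\|\theta_{I}\|$.

The set $E$ is convex. Indeed, take a proper convex combination of two of its points. If one of them
has a cost below $J(\theta_{I})$, then so has the combination. Otherwise the combination has a cost
of at most $J(\theta_{I})$ and a norm below $\|\theta_{I}\|$.

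If $E$ is empty, put $I_{0}=\emptyset$. Otherwise consider the convex sets $PE$ and $PC_{k}$,
$k\in I$, in $\BR^{\rho}$. A common point would be of the form $P\theta$ with $\theta\in E$. Since
membership in $C_{k}$ depends only on $P\theta$, this $\theta$ would lie in every $C_{k}$, contrary
to the definition of $\theta_{I}$. By Helly's theorem, some subfamily of at most $\rho+1$ sets has
an empty intersection. It must include $PE$, because all $PC_{k}$ contain $P\theta_{I}$. Let $I_{0}$
index its other members.

In either case $|I_{0}|\leq\rho$, and no point of $E$ lies in all $C_{k}$ with $k\in I_{0}$. For
$I_{0}\subset I'\subset I$, the point $\theta_{I}$ is feasible for the problem indexed by $I'$,
while no point of $E$ is. Hence $\theta_{I'}=\theta_{I}$.\hfill$\blacksquare$

\subsection*{Proof of Corollary \ref{The:Resolvable}}

Proceed by induction over $t$, so that the two closed loops agree almost surely up to time $t$, and
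condition on $\CG_{t}$. Let $C(\de)$ be the closed convex set of all $\theta\in\Theta_{t}$ that
satisfy the first-step constraint for the sample $\de$.

From $\ep<0.5$ it follows that $K\geq2\rho\geq\rho+1$. By the feasibility hypothesis, any $\rho+1$
independent copies of $C(\de)$ have a common point almost surely. Helly's theorem, applied to their
images under $P_{t}$, extends this to any finite number of copies. The proof of
Lemma \ref{The:OneStep}(a) therefore applies to these sets. It shows that the solution based on $k$
copies has an expected violation probability of at most $\rho/(k+1)$, for every $k$. Consequently
\begin{equation*}
  \inf_{\theta\in\Theta_{t}}\Pb[\theta\notin C(\de)]=0.
\end{equation*}
The sets $C(\de)$ are closed, so by Fatou's lemma this probability is lower semicontinuous in
$\theta$. As $\Theta_{t}$ is compact, the infimum is attained at some $\bar\theta_{t}$.

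For $H=1$ the candidate consists of the appended component alone, so it may be chosen as
$p(\bar\theta_{t})$. This candidate passes a random test almost surely. Thus
Assumption \ref{Ass:Recover} holds with $\ep_{0}=0$, and the RSP almost surely drops none of the $K$
first-step constraints.\hfill$\blacksquare$

\end{document}
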